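# On the Divergence of ADMM and PDMM with a Fixed Number of Warm-Started Inner Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) and the primal-dual method of multipliers (PDMM) are often run inexactly: a subproblem receives a fixed number $K$ of gradient-type steps, started where the previous ones ended. We show that this practice can diverge for every $K\ge2$. Consider minimising $f(x)+g(z)$ subject to $Ax=z$, where $A$ has two distinct nonzero singular values of multiplicity at least three and $\dim\ker A^T\ge2$. Take any first-order inner solver with fixed scalar coefficients that makes at least two successive steps, contracts on the spectrum of the penalty term, and passes on only its last iterate. For every penalty parameter, there are smooth strongly convex $f$ and $g$ on which the iterates grow geometrically from states arbitrarily close to the solution. For gradient descent and such matrices, the uniform average is the only convex combination of the inner iterates whose use in the outer update guarantees convergence. The last iterate does suffice when $A^TA$ is a multiple of the identity, which settles a question left open for PDMM over centralised networks. Finally, for tall full-rank matrices whose singular values are not all equal and all have multiplicity at least three, we determine within a factor of three, as $\mu\to0$, how many gradient steps restore convergence for $\mu$-strongly convex $f$.

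## I. Introduction

ADMM [2] and PDMM [3], [4] split a constrained optimisation problem into smaller subproblems and coordinate them through dual variables. The subproblems seldom have closed-form solutions. A common remedy is to run an iterative solver for a few steps and to warm-start it from its previous result [2, Sec. 4.3], [5]. Local training in federated learning is an instance of the same idea.

The general theory of inexact splitting does not cover this remedy. It requires summable errors [7] or a relative-error test [8], [9], neither of which a fixed budget enforces. Results for a fixed budget fall into three groups. When the subproblem is quadratic, any number of suitably preconditioned steps is enough [10]. Under strong convexity, convergence is known subject to conditions on the parameters [11], [12]. The third group carries the last inner iterate forward but gives an *average* of the inner iterates to the outer method [13], [14].

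Gradient-based PDMM (GPDMM), introduced by Zhang, Niwa and Kleijn [1] for centralised networks, belongs to the third group. Those authors trace the failure of Inexact FedSplit [6] to its starting point and repair it with a warm start. They regard the average as a device for the proof, recommend the last iterate instead, and leave its analysis open [1, Remark 1]. Since PDMM allows general linear constraints, their remark raises a broader question: does a warm-started solver with a fixed budget need averaging at all?

This paper makes three contributions. Firstly, we prove that the last iterate of gradient descent is sufficient, for every $K$ and under the usual step-size condition, when the penalty is isotropic at each node. This covers the open case of [1].

Secondly, and mainly, we prove that the last iterate fails for anisotropic constraints (Theorem 2). The result needs two nonzero singular values of multiplicity at least three and a two-dimensional subspace in $\ker A^T$. It applies to ADMM and PDMM, and to every contracting fixed-coefficient solver with at least two successive steps whose momentum is reset between rounds. Six primal variables suffice. For gradient descent, it also shows that no non-uniform average is a valid substitute for the uniform one. To our knowledge, no divergence result of this kind has been published.

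Thirdly, for the matrices of Corollary 2, we show that of order $\log(1/\mu)$ gradient steps are necessary and sufficient for the last iterate to work on all $\mu$-strongly convex problems with a given smoothness constant.

Our convergence proofs use the averaging argument of [1], [13] and the energy function of symmetric ADMM [15]. Rotationally symmetric counterexamples were used for the heavy-ball method in [16]. The new ingredient here is a rational function attached to the inner solver, any pole of which can be turned into a divergent orbit.

## II. Problem Description

**Notation**: We write $\|y\|_M^2=y^TMy$ for $M\succeq0$, and $y^*$ for the conjugate transpose of a complex vector. A function is $L$-smooth if its gradient is $L$-Lipschitz continuous.

**Problem settings**: We consider

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax=z, \tag{1}$$

where $f$ is convex and differentiable, and $g$ is closed, proper and convex. Throughout, a KKT point is assumed to exist:

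$$\nabla f(x^\star)+A^T\lambda^\star=0,\qquad \lambda^\star\in\partial g(z^\star),\qquad Ax^\star=z^\star .$$

The centralised problem of [1] has $f(x)=\sum_if_i(x_i)$ and $A=I$, with $g$ the indicator of the consensus subspace. For edge constraints $B_{i|j}x_i=B_{j|i}x_j$ on a graph, $Ax$ stacks the vectors $B_{i|j}x_i$, and $g$ is the indicator of $\{z_{i|j}=z_{j|i}\}$. In that case $A^TA$ is block diagonal with blocks $\sum_jB_{i|j}^TB_{i|j}$.

## III. Inexact ADMM and PDMM with Warm Starts

**Outer iterates**: Fix $\rho>0$ and $\alpha,\beta\in[0,1]$ with $\tau=\alpha+\beta>0$. Round $r$ applies an inner solver, started at $x^r$, to

$$\phi(y)=f(y)+\tfrac\rho2\|Ay-p\|^2,\qquad p=z^r-\lambda^r/\rho .$$

The solver returns an output $\hat x^{r+1}$ and the next starting point $x^{r+1}$. Then

$$\begin{aligned}
\lambda^{r+1/2}&=\lambda^r+\alpha\rho(A\hat x^{r+1}-z^r),\\
z^{r+1}&=\arg\min_z\ g(z)+\tfrac\rho2\|A\hat x^{r+1}-z+\lambda^{r+1/2}/\rho\|^2,\\
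\lambda^{r+1}&=\lambda^{r+1/2}+\beta\rho(A\hat x^{r+1}-z^{r+1}).
\end{aligned} \tag{2}$$

ADMM is the case $(\alpha,\beta)=(0,1)$. PDMM, which is Peaceman-Rachford splitting [4], is the case $(1,1)$.

**Inner solvers**: A fixed-coefficient solver starts from $y^0=x$ and computes

$$y^k=x-W^{-1}\sum_{j<k}c_{kj}\nabla\phi(y^j)\quad(1\le k\le K),\qquad x^+=y^K,\qquad \hat x=\sum_{k=1}^Kw_ky^k. \tag{3}$$

Here $W\succ0$, the scalars $c_{kj}$ and $w_k$ are fixed, and $\sum_kw_k=1$. The class contains gradient descent ($c_{kj}=1$) and any preset step-size schedule. It also contains the heavy-ball, Nesterov and Chebyshev methods, restarted in each round. A *last-iterate* solver has $\hat x=y^K$.

Ordinary steps of size $\eta$ have $W=I/\eta$. GPDMM is gradient descent with $W=I/\eta+\rho A^TA$ and $w_k=1/K$.

**Normalisation**: Replace $x,z,\lambda,A$ by $W^{1/2}x$, $\sqrt\rho\,z$, $\lambda/\sqrt\rho$ and $\sqrt\rho\,AW^{-1/2}$. This gives $\rho=1$ and $W=I$, which we assume from now on. Put $S=A^TA$, with extreme eigenvalues $s_{\min}$ and $s_{\max}$. For both choices of $W$ above, the eigenvalues of $S$ are an increasing function of the original singular values, so multiplicities are preserved.

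The step-size condition for gradient descent is

$$\tfrac12\|y\|^2-f(y)-\tfrac12\|Ay\|^2\ \text{ is convex}. \tag{4}$$

For $L$-smooth $f$ in the original variables, it follows from $\eta(L+\rho\|A\|^2)\le1$ for ordinary steps, and from $\eta L\le1$ for GPDMM.

**The inertia function**: Define polynomials

$$\chi_{kj}(s)=c_{kj}-s\sum_{j<l<k}c_{kl}\chi_{lj}(s),\qquad \chi_k=\sum_{j<k}\chi_{kj},\qquad \chi=\chi_K,\qquad \hat\pi=1-s\sum_kw_k\chi_k .$$

If $\phi$ is quadratic with Hessian $Q$, then $y^k=x-\chi_k(Q)\nabla\phi(x)$ and $\nabla\phi(\hat x)=\hat\pi(Q)\nabla\phi(x)$. Hence

$$-\nabla\phi(\hat x)=\psi(Q)(x^+-x),\qquad \psi=\hat\pi/\chi, \tag{5}$$

whenever $\chi(Q)$ is invertible. Stopping early thus acts as a proximal term with matrix $\psi(Q)$. We call $\psi$ the *inertia function* of the solver. For gradient descent,

$$\chi_{kj}(s)=(1-s)^{k-1-j},\qquad \psi(s)=\frac{\sum_{k=1}^Kw_k(1-s)^k}{\sum_{k=0}^{K-1}(1-s)^k}. \tag{6}$$

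## IV. Convergence Analysis

**An inequality for the inner steps**: In three situations, a single matrix describes the effect of stopping early, even when $f$ is not quadratic. Put $q=1-s_{\min}$.

**Lemma 1.** *Let the solver be $K\ge1$ steps of gradient descent, and let (4) hold. Then, for all $x$, $p$ and $u$,*

$$f(\hat x)-f(u)+\langle A\hat x-p,\,A(\hat x-u)\rangle\le\tfrac12\|x-u\|_M^2-\tfrac12\|x^+-u\|_M^2 \tag{7}$$

*in each of the following cases.*

*(a) The output is the uniform average, and $M=(I-S)/K$.*

*(b) The output is the last iterate, $S$ is block diagonal with blocks $s_iI$, $f$ is separable over these blocks, and $M=\psi(S)$.*

*(c) The output is the last iterate, $s_{\min}>0$, $f$ is $\mu$-strongly convex with $\mu\ge4q^K/s_{\min}$, and $M=(q^K/s_{\min})I$.*

*Proof.* See Appendix A. ∎

**Convergence results**: Define the nonnegative gap

$$\mathcal G(x,z)=f(x)+g(z)+\langle\lambda^\star,Ax-z\rangle-f(x^\star)-g(z^\star).$$

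With $\Lambda^r=\lambda^r-\lambda^\star-\alpha(z^r-z^\star)$, define the energy

$$\mathcal E^r=\tfrac12\|x^r-x^\star\|_M^2+\tfrac1{2\tau}\|\Lambda^r\|^2+\tfrac{1-\alpha}2\|z^r-z^\star\|^2 .$$

**Theorem 1.** *In each case of Lemma 1,*

$$\mathcal E^{r+1}+\mathcal G(\hat x^{r+1},z^{r+1})\le\mathcal E^r. \tag{8}$$

*The means $\bar x,\bar z$ of $\hat x^r,z^r$ over $r=1,\dots,R$ satisfy*

$$\mathcal G(\bar x,\bar z)\le\mathcal E^0/R,\qquad\|A\bar x-\bar z\|\le2\sqrt{2\mathcal E^0/\tau}\,/R .$$

*If $f$ is strongly convex, then $\hat x^r\to x^\star$.*

*Proof.* See Appendix B. ∎

Case (b) contains the last-iterate version of GPDMM proposed in [1, Remark 1]. It also covers consensus constraints on any graph, because each block of $A^TA$ is then the node degree times $I$.

## V. Divergence Analysis

**Conditions on the constraint and the solver**: We assume that

$$S\text{ has eigenvalues }0<s_1<s_2,\text{ each of multiplicity at least }3,\quad\text{and}\quad\dim\ker A^T\ge2. \tag{9}$$

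One example is $A=A_0\otimes I_3$, where $A_0$ is a $3\times2$ matrix with distinct nonzero singular values. Another is the periodic finite-difference gradient on a square image with at least three pixels per side.

We also assume that

$$\chi(s)>0\quad\text{and}\quad\psi(s)>-s/2\qquad\text{for }s\in[s_1,s_2]. \tag{10}$$

For a last-iterate solver, $\hat\pi=1-s\chi$, so (10) is exactly the contraction property $|\hat\pi(s)|<1$. By (6), it also holds for gradient descent with weights $w_k\ge0$ when $s_2\le1$.

**Dependence of the inertia on curvature**: Let $S_0=\operatorname{diag}(s_1,s_2)$, and let $t,n$ be an orthonormal basis of $\mathbb R^2$. For $h>0$, put

$$S_h=S_0+hnn^T,\qquad\Xi=\psi(S_h)-\psi(S_0),\qquad\Delta=t^T\Xi\,t .$$

Thus $\Delta$ measures how curvature along $n$ changes the inertia along the flat direction $t$.

**Lemma 2.** *Suppose that $\chi$ has no zero in $[s_1,s_2]$ and that $\psi$ is not a polynomial. Then $t,n$ can be chosen so that $\Delta\ne0$ for all sufficiently small $h>0$.*

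*Proof.* See Appendix C. ∎

**A divergent orbit**: The idea is to let a small component of $x$ slide around the surface of a narrow cone while a large component rotates slowly. The curved direction of $f$ then rotates with the iterate. When $\Delta\ne0$, the inertia (5) supplies energy in every round, and this outweighs the loss caused by the cone. The next lemma makes this precise.

**Lemma 3.** *Assume (9). Let $t,n,h$ satisfy $\Delta\neq0$. Let $\Gamma\ge1$ be such that, on $\mathcal I=[s_1,s_2+h]$ and for all $k$,*

$$\sum_{j<k}\max_{\mathcal I}|\chi_{kj}|\le\Gamma,\quad\sum_l|w_l|\le\Gamma,\quad\chi\ge\frac1\Gamma,\quad|\psi|\le\frac\Gamma2,\quad\psi(s)+\frac s2\ge\frac1\Gamma. \tag{11}$$

*There is $c>0$, depending only on $\Gamma,h,s_1,s_2,\alpha,\beta$, with the following property. For $\mu=c|\Delta|^3$, there exist a $\mu$-strongly convex and $2h$-smooth $f$, and a positive definite quadratic form $g$, such that the unique KKT point is zero and some initial state gives*

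$$\|\hat x^{r+1}\|=e^{\mu r}\|\hat x^1\|>0\qquad\text{for all }r\ge0 .$$

*Every positive multiple of this initial state has the same property.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Assume (9) and (10), and suppose that $\psi$ is not a polynomial. For every $L>0$, there are a strongly convex $L$-smooth $f$ and a strongly convex quadratic $g$ on which (2)–(3) diverges geometrically from initial states arbitrarily close to the unique KKT point.*

*Proof.* By continuity, (10) holds on $[s_1,s_2+h]$ for small $h$. Lemma 2 supplies such an $h\le L/2$ with $\Delta\ne0$. A finite $\Gamma$ satisfying (11) exists by compactness. Apply Lemma 3. ∎

Since $L$ is arbitrary, the divergence is not caused by a step that is too long for $f$.

**Corollary 1.** *Assume (9). The conclusion of Theorem 2 holds for every last-iterate solver with $K\ge2$, $c_{k,k-1}\ne0$ for all $k$, and $|\hat\pi|<1$ on $[s_1,s_2]$.*

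*Proof.* By induction, $\chi$ has degree $K-1\ge1$. Hence $\psi=1/\chi-s$ has a pole. ∎

**Exact conditions for gradient descent**: Call a solver *safe* for $A$ if $\hat x^r\to x^\star$ for every strongly convex $f$ satisfying (4), every $g$, and every initial state.

**Corollary 2.** *Let $A$ have full column rank and at least two more rows than columns. Suppose that $s_{\max}<1$ and that every eigenvalue of $S$ has multiplicity at least three. Consider $K\ge2$ steps of gradient descent.*

*(i) The last iterate is safe if and only if $S$ is a multiple of the identity.*

*(ii) If $S$ is not a multiple of the identity, weights $w_k\ge0$ are safe if and only if $w_1=\dots=w_K=1/K$.*

*Proof.* Sufficiency is Theorem 1. The denominator in (6) does not vanish at $s=1$. So $\psi$ is a polynomial only if this denominator divides $\sum_kw_k(1-s)^{k-1}$, whose degree is at most $K-1$. That forces equal weights. For all other weights, apply Theorem 2 with $L=1-s_{\max}$. ∎

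The necessity in (ii) uses only (9) and $s_{\max}<1$. For $K=1$, the last iterate is the uniform average and is safe. Taking a second step can therefore destroy convergence.

**The number of steps that restores convergence**:

**Theorem 3.** *Let $A$ be as in Corollary 2, with $S$ not a multiple of the identity, and let $0<L\le1-s_{\max}$. Use the last iterate of $K$ gradient steps. There is $c>0$, depending only on $S,L,\alpha,\beta$, such that the following hold for every $K\ge2$.*

*(i) If $\mu\ge4q^K/s_{\min}$, then $\hat x^r\to x^\star$ for every $\mu$-strongly convex $L$-smooth $f$, every $g$, and every initial state.*

*(ii) If $0<\mu\le cq^{3K}$, the iterates diverge for some such $f$, $g$ and initial state.*

*Consequently, the least $K_0$ such that every $K\ge K_0$ guarantees convergence satisfies, as $\mu\to0$,*

$$\frac{\log(1/\mu)}{3\log(1/q)}-O(1)\le K_0\le\frac{\log(1/\mu)}{\log(1/q)}+O(1).$$

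*Proof.* Part (i) is Theorem 1 in case (c).

For (ii), take $s_1=s_{\min}$, $s_2=s_{\max}$, $h=L/2$, $t=(1,1)^T/\sqrt2$ and $n=(1,-1)^T/\sqrt2$. By (6), the bounds (11) hold with $\Gamma=2/s_1$ for every $K$. Moreover, $s(1-s)^K\le\psi(s)\le(1-s)^K$ on $(0,1]$.

The smallest eigenvalue of $S_h$ exceeds $s_1$, because $n$ is not orthogonal to the first coordinate axis. Write it as $1-\tilde q$, where $\tilde q<q$. Then

$$-\Delta\ge\tfrac12s_1q^K-\tilde q^K\ge\tfrac14s_1q^K$$

for all large $K$. For these $K$, Lemma 3 gives a divergent problem whose strong convexity constant is at least a fixed multiple of $q^{3K}$. Theorem 2 covers the finitely many remaining $K\ge2$ after $c$ is decreased. ∎

## VI. Conclusions

Warm starts do not make a fixed inner budget safe for ADMM or PDMM. For gradient descent, the last iterate works when the penalty is isotropic at each node. For constraints satisfying (9), it can diverge for every $K\ge2$, and the uniform average used in GPDMM is the only convex combination that always works.

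The divergent problems become ill-conditioned as $K$ grows, which Theorem 3 shows to be unavoidable. Divergence is established from particular initial states rather than from almost all of them. Matrices without repeated singular values, adaptive inner solvers, and solvers that keep their momentum between rounds are not covered.

## Appendix A: Proof for Lemma 1

Put $\Omega(y)=\phi(y)-\phi(u)+\frac12\|y-u\|_S^2$. This function is convex, and $\Omega(\hat x)$ is the left side of (7).

By (4), $\phi$ is $1$-smooth, and $\phi-\frac12\|\cdot\|_S^2$ is convex. With $y=y^{k-1}$, these facts give

$$\phi(y^k)\le\phi(y)-\tfrac12\|\nabla\phi(y)\|^2,\qquad\phi(y)\le\phi(u)+\langle\nabla\phi(y),y-u\rangle-\tfrac12\|y-u\|_S^2 .$$

Adding them and using $y^k=y-\nabla\phi(y)$ yields

$$\phi(y^k)-\phi(u)\le\tfrac12\|y^{k-1}-u\|_{I-S}^2-\tfrac12\|y^k-u\|^2. \tag{12}$$

**Case (a)**: Add $\frac12\|y^k-u\|_S^2$ to both sides of (12), average over $k$, and apply Jensen's inequality to $\Omega$.

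**Case (b)**: The subproblem and the iteration separate over the blocks, so we may take $S=sI$. Since $\phi(y^K)\le\phi(y^k)$, we can replace $y^k$ by $y^K$ on the left of (12). Multiplying by $(1-s)^{K-k}$ and summing gives

$$\chi(s)\,[\phi(y^K)-\phi(u)]\le\tfrac12(1-s)^K\|x-u\|^2-\tfrac12\|y^K-u\|^2 .$$

Add $\frac12s\chi(s)\|y^K-u\|^2$ to both sides. Using $s\chi(s)=1-(1-s)^K$ and dividing by $\chi(s)$ gives (7).

**Case (c)**: Let $y^\circ$ minimise $\phi$, and write $y=y^K$. Each step contracts the distance to $y^\circ$ by the factor $q$. Therefore

$$\|\nabla\phi(y)\|\le\|y-y^\circ\|\le\frac{q^K}{1-q^K}\|x-y\|\le\vartheta\|x-y\|,\qquad\vartheta=\frac{q^K}{s_{\min}} .$$

Strong convexity of $f$ now gives

$$\begin{aligned}\Omega(y)&\le\langle\nabla\phi(y),y-u\rangle-\tfrac\mu2\|y-u\|^2\\&\le\vartheta\big(\|x-u\|+\|y-u\|\big)\|y-u\|-\tfrac\mu2\|y-u\|^2\\&\le\tfrac\vartheta2\big(\|x-u\|^2-\|y-u\|^2\big)+\big(2\vartheta-\tfrac\mu2\big)\|y-u\|^2 .\end{aligned}$$

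The last term is nonpositive. ∎

## Appendix B: Proof for Theorem 1

Write $a=A\hat x^{r+1}-z^r$, $b=A\hat x^{r+1}-z^{r+1}$, $\tilde\lambda=\lambda^r-\lambda^\star$ and $\tilde z=z^{r+1}-z^\star$. From (2),

$$z^{r+1}-z^r=a-b,\qquad\Lambda^{r+1}=\Lambda^r+\tau b,\qquad\lambda^r+\alpha a+b\in\partial g(z^{r+1}).$$

Add (7) with $u=x^\star$ to the subgradient inequality for $g$ at $z^{r+1}$. This gives

$$\mathcal G(\hat x^{r+1},z^{r+1})+P\le\tfrac12\|x^r-x^\star\|_M^2-\tfrac12\|x^{r+1}-x^\star\|_M^2,$$

where $P=\langle\tilde\lambda+a,\tilde z+b\rangle-\langle\tilde\lambda+\alpha a+b,\tilde z\rangle$. Substituting $\tilde\lambda=\Lambda^r+\alpha\tilde z-\alpha(a-b)$, we obtain

$$\begin{aligned}P&=\langle\Lambda^r,b\rangle+(1-\alpha)\langle a-b,\tilde z\rangle+(1-\alpha)\langle a,b\rangle+\alpha\|b\|^2\\&=\frac{\|\Lambda^{r+1}\|^2-\|\Lambda^r\|^2}{2\tau}+\frac{1-\alpha}2\big(\|\tilde z\|^2-\|z^r-z^\star\|^2\big)+\frac{1-\alpha}2\|a\|^2+\frac{1-\beta}2\|b\|^2 .\end{aligned}$$

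This proves (8). Summation and Jensen's inequality give the bound on $\mathcal G(\bar x,\bar z)$. The feasibility bound follows from $R(A\bar x-\bar z)=(\Lambda^R-\Lambda^0)/\tau$ and $\|\Lambda^r\|^2\le2\tau\mathcal E^0$. If $f$ is $\mu$-strongly convex, the summable gaps dominate $\frac\mu2\|\hat x^r-x^\star\|^2$. ∎

## Appendix C: Proof for Lemma 2

By choosing $t$, we can give $\bar s=t^TS_0t$ any value in $(s_1,s_2)$. In the basis $t,n$, the matrix $S_h$ has first diagonal entry $\bar s$. Its off-diagonal entry $\kappa$ satisfies $\kappa^2=(\bar s-s_1)(s_2-\bar s)>0$.

The characteristic polynomial of $S_h$ equals $-\kappa^2$ at $\bar s$. Its eigenvalues are therefore $\bar s+\ell$ and $\bar s-\kappa^2/\ell$ for some $\ell=\ell(h)>0$. The trace shows that $\ell(h)$ is strictly increasing. The spectral weights of $t$ sum to one and have mean $\bar s$. Hence

$$t^T\psi(S_h)t=\Theta(\ell(h)),\qquad\Theta(\ell)=\frac{\kappa^2\psi(\bar s+\ell)+\ell^2\psi(\bar s-\kappa^2/\ell)}{\kappa^2+\ell^2}.$$

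Since $\psi$ is rational but not a polynomial, it has a pole $s_0\in\mathbb C\setminus[s_1,s_2]$. At $\ell=s_0-\bar s$, the first term of the numerator has a pole. The argument of $\psi$ in the second term is then

$$\frac{\bar s(s_0-s_1-s_2)+s_1s_2}{s_0-\bar s}.$$

As a function of $\bar s$, this is a Möbius map with determinant $(s_0-s_1)(s_0-s_2)\ne0$. We can therefore choose $\bar s$ so that its value is not a pole of $\psi$.

With this choice, $\Theta$ has a pole and is a nonconstant rational function. It takes the value $\Theta(\ell(0))$ only finitely often. Thus $\Delta=\Theta(\ell(h))-\Theta(\ell(0))$ is nonzero for all small $h>0$. ∎

## Appendix D: Proof for Lemma 3

**Coordinates**: Choose three orthonormal eigenvectors of $S$ for each of $s_1$ and $s_2$. Identify their span $\mathcal X$ with the $2\times3$ matrices, on which $S$ acts by left multiplication by $S_0$. Write $x=(x',x'')\in\mathbb C^2\times\mathbb R^2$, where $x'$ is the first column plus $i$ times the second, and $x''$ is the third.

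Let $\mathcal Z$ be the sum of $A\mathcal X$ and a plane in $\ker A^T$. In the corresponding singular bases, $\mathcal Z=\mathbb C^3\times\mathbb R^2$ and

$$Ax=\big((S_0^{1/2}x',0),\ S_0^{1/2}x''\big).$$

Let $o$ be the third coordinate vector of $\mathbb C^3$, so that $A^To=0$. We define $f$ on $\mathcal X$ and $g$ on $\mathcal Z$. They are extended by adding $\frac\mu2\|\cdot\|^2$ and $\frac12\|\cdot\|^2$ on the respective orthogonal complements. All iterates will stay in $\mathcal X$ and $\mathcal Z$.

**Parameters**: For $\epsilon,\delta\in(0,1)$, put

$$\omega=\epsilon\delta^2,\qquad\mu=\omega^2/\delta=\epsilon\omega\delta,\qquad\gamma=(8\Gamma^3+4\Gamma/h)\,\omega,\qquad\theta=\operatorname{sign}(\Delta)\,\pi/4 .$$

Note that $\omega^2\le\mu\le\epsilon\omega$. Constants in $O(\cdot)$, and the threshold meant by "$\epsilon$ small", depend only on $\Gamma,h,s_1,s_2,\alpha,\beta$. In particular they do not depend on $\delta$. By (11), $|\Delta|\le\|\Xi\|\le\Gamma$.

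On both spaces, let $T$ multiply the complex part by $e^{\mu+i\omega}$ and the real part by $e^\mu$. It commutes with $A$ and $A^T$. We construct a state that one round maps to its image under $T$.

**Step 1: The function $f$.** Let $\mathcal C=\{(v',v'')\in\mathbb C\times\mathbb R:|v'|\le\delta v''\}$, and set

$$f(y)=\tfrac h2\operatorname{dist}(n^Ty,\mathcal C)^2+\tfrac\mu2\|y\|^2 .$$

This function is $\mu$-strongly convex and is minimised at zero. It is $2h$-smooth for small $\epsilon$. Since $\mathcal C$ is a rotation-invariant cone, $\nabla f(Ty)=T\nabla f(y)$.

Put $\varsigma=(1+\delta^2)^{-1/2}$ and define

$$N=\varsigma(1,0,-\delta)^T,\qquad\mathbf n=nN^T,\qquad x_\circ=(e^{i\theta}t+\delta n,\ n),\qquad x=x_\circ+\gamma\mathbf n .$$

The point $n^Tx_\circ=(\delta,1)$ lies on the boundary of $\mathcal C$, with outer unit normal $N$. Also $\langle\mathbf n,x_\circ\rangle=0$. Let $Hy=h\langle\mathbf n,y\rangle\mathbf n$ and $Q=S+H$. The spectrum of $Q$ on $\mathcal X$ lies in $\mathcal I$.

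Define $e(y)=\nabla f(y)-Hy-\mu x$. We claim that

$$e(y)=O(\mu)\qquad\text{whenever }\|y-x\|<\gamma. \tag{13}$$

To see this, put $v=n^Ty$ and $\varphi(v)=\varsigma(|v'|-\delta v'')$. For small $\epsilon$, the point $v$ lies within $2\gamma\le\delta/2$ of $(\delta,1)$, so $v''>0$. Moreover,

$$\varphi(v)\ge\langle N,v\rangle=\langle\mathbf n,y\rangle>0 .$$

Hence $\operatorname{dist}(\cdot,\mathcal C)=\varphi$ near $v$. On the ball of radius $\delta/2$ around $(\delta,1)$, we have $\|\nabla^2\varphi\|\le2/\delta$. At its centre, $\varphi=0$ and $\nabla\varphi=N$. Taylor's theorem gives

$$\|\varphi(v)\nabla\varphi(v)-\langle N,v\rangle N\|\le3(2\gamma)^2/\delta .$$

Thus $\|e(y)\|\le12h\gamma^2/\delta+\mu\gamma$, which proves (13).

**Step 2: The inner steps send $x$ to $Tx$.** Let $Jy=(iy',0)$ and $D=Tx-x$. For small $\epsilon$, we have $\|x\|\le2$ and $\|T-I\|\le3\omega$. Therefore

$$\|D\|\le6\omega,\qquad D=\omega Jx_\circ+O(\mu).$$

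Given $\varrho\in\mathcal X$, take any $p$ with $A^Tp=\varrho+Qx+\mu x$. Then

$$\nabla\phi(y)=Q(y-x)-\varrho+e(y),$$

and the definition of $\chi_{kj}$ gives

$$y^k-x=\sum_{j<k}\chi_{kj}(Q)\big(\varrho-e(y^j)\big). \tag{14}$$

Let $\varrho$ range over the closed ball of radius $\omega$ around $\chi(Q)^{-1}D$. Then $\|\varrho\|\le7\Gamma\omega$. For small $\epsilon$, the bound in (13) is at most $\omega/\Gamma^2$. Induction in (14) now shows that

$$\|y^k-x\|\le8\Gamma^2\omega<\gamma\qquad\text{for all }k .$$

Consequently, the continuous map

$$\varrho\mapsto\chi(Q)^{-1}\Big(D+\sum_{j<K}\chi_{Kj}(Q)\,e(y^j)\Big)$$

sends the ball into itself. By Brouwer's theorem it has a fixed point, which we use from now on. For this $\varrho$,

$$y^K=Tx,\qquad\varrho=\chi(Q)^{-1}D+O(\mu),\qquad\|\hat x-x\|\le8\Gamma^3\omega .$$

**Step 3: The energy supplied by the inner steps.** Let $\Phi=A^Tp-S\hat x$. Using (14),

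$$\Phi=\varrho-Q(\hat x-x)+H\hat x+\mu x=\omega\,\psi(Q)Jx_\circ+F\mathbf n+O(\mu),$$

where $F=h\langle\mathbf n,\hat x\rangle$. The choice of $\gamma$ gives $4\Gamma\omega\le F=O(\omega)$. In particular, $\Phi=O(\omega)$.

In matrix form, $Qy=S_0y(I-NN^T)+S_hyNN^T$. It follows that

$$\psi(Q)y=\psi(S_0)y+\Xi\,yNN^T .$$

Since $(Jx_\circ)N=-\varsigma\sin\theta\;t$, we obtain

$$\begin{aligned}\Phi'&=\omega\big(i\psi(S_0)x_\circ'-\varsigma^2\sin\theta\;\Xi t\big)+\varsigma Fn+O(\mu),\\ \Phi''&=\delta\big(\omega\varsigma^2\sin\theta\;\Xi t-\varsigma Fn\big)+O(\mu).\end{aligned}$$

Now use $\hat x=x_\circ+O(\omega)$, $t^Tn=0$ and $\theta=\operatorname{sign}(\Delta)\pi/4$. These give

$$-(\hat x')^*\Phi'=\omega\Big[\tfrac12|\Delta|-i\big(t^T\psi(S_0)t+\tfrac12\Delta\big)\Big]+O(\omega\delta), \tag{15}$$

$$-(\hat x'')^T\Phi''\ge\delta\big(F/\sqrt2-\Gamma\omega\big)-O(\mu)\ge\omega\delta-O(\mu). \tag{16}$$

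**Step 4: The dual update.** We treat the complex and real parts separately and omit the primes. On either part, $T$ is multiplication by a scalar $\zeta=1+O(\omega)$. Put

$$Y=A\hat x,\qquad\xi=-AS_0^{-1}\Phi+\sigma o .$$

Here $\sigma=0$ on the real part, and $\sigma=O(1)$ is a real number to be chosen on the complex part. Define

$$a=\frac{(\zeta-1)(\xi+\beta Y)}{\alpha+\beta\zeta+\zeta-1},\qquad z=Y-a,\qquad\lambda=\xi-a,\qquad b=Y-\zeta z .$$

The denominator is $\tau+O(\omega)$ and is nonzero for small $\epsilon$. We have $A^T(z-\lambda)=S\hat x+\Phi$, so $p=z-\lambda$ is a valid choice in Step 2. The definition of $a$ is equivalent to

$$\lambda+\alpha a+\beta b=\zeta\lambda .$$

Hence (2) maps $(z,\lambda)$ to $(\zeta z,\zeta\lambda)$, provided that

$$\nabla g(\zeta z)=u,\qquad u=\lambda+\alpha a+b=\xi+\alpha a-(\zeta-1)z. \tag{17}$$

Put $c_\tau=1-\alpha\beta/\tau$, which lies in $[\frac12,1]$. Expanding in $\zeta-1$ gives

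$$\zeta z=Y-\tfrac{\zeta-1}\tau(\sigma o-\alpha Y)+O(\omega^2),\qquad u=\xi+(\zeta-1)\big(\tfrac\alpha\tau\sigma o-c_\tau Y\big)+O(\omega^2).$$

Moreover, $o^*Y=0$, $\xi=\sigma o+O(\omega)$ and $Y^*\xi=-\hat x^*\Phi$. Therefore

$$(\zeta z)^*u=-\hat x^*\Phi-c_\tau(\zeta-1)\|Y\|^2-(\bar\zeta-1)\sigma^2/\tau+O(\omega^2). \tag{18}$$

On the real part, $\zeta-1=O(\mu)$. By (16), the quantity (18) is at least $\omega\delta(1-O(\epsilon))$. We now fix $\epsilon$ small enough that it is positive and that all earlier requirements hold.

On the complex part, $\zeta-1=i\omega+O(\mu)$ and $\|Y\|^2=t^TS_0t+O(\delta)$. Equations (15) and (18) give

$$(\zeta z)^*u=\omega\Big[\tfrac12|\Delta|+i\big(\sigma^2/\tau-m\big)\Big]+O(\omega\delta), \tag{19}$$

where, since $t^TS_ht=t^TS_0t$,

$$m=\tfrac12t^T\big[\psi(S_0)+c_\tau S_0\big]t+\tfrac12t^T\big[\psi(S_h)+c_\tau S_h\big]t .$$

By (11), $1/\Gamma\le m=O(1)$. Restrict $\sigma$ to $[0,\sqrt{2\tau m}]$.

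Choose $\delta=c_0|\Delta|$, with $c_0$ so small that $\delta<1$ and the error in (19) has modulus below $\omega\min\{|\Delta|/2,1/\Gamma\}$. Because $|\Delta|\le\Gamma$, the constant $c_0$ depends only on the permitted data. The real part of (19) is then positive throughout the interval. Its imaginary part is continuous in $\sigma$ and has opposite signs at the two ends. Some $\sigma$ therefore makes $(\zeta z)^*u$ real and positive.

**Step 5: The function $g$.** On each part, put $z_+=\zeta z$ and

$$G=\frac{uu^*}{z_+^*u}+I-\frac{z_+z_+^*}{\|z_+\|^2}.$$

Since $z_+^*u>0$, this matrix is Hermitian and positive definite, and $Gz_+=u$. It is real on the real part. The quadratic form

$$g(z)=\tfrac12(z')^*G'z'+\tfrac12(z'')^TG''z''$$

thus satisfies (17), and its gradient commutes with $T$.

One round now maps $(x,z,\lambda)$ to $T(x,z,\lambda)$. Every operation in (2)–(3) commutes with $T$ and with multiplication by positive scalars. The state after $r$ rounds is therefore $T^r(x,z,\lambda)$, and $\hat x^{r+1}=T^r\hat x$, where $\hat x=x_\circ+O(\omega)\ne0$. The map $T$ multiplies norms by $e^\mu$, with $\mu=\epsilon^2c_0^3|\Delta|^3$. Both $f$ and $g$ are differentiable, strongly convex and minimised at zero, so zero is the unique KKT point. ∎

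## References

[1] G. Zhang, K. Niwa and W. B. Kleijn, "Revisiting the primal-dual method of multipliers for optimisation over centralised networks," arXiv:2107.08809, 2021.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

[3] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, 2018.

[4] T. Sherson, R. Heusdens and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv:1706.02654, 2017.

[5] T. Goldstein and S. Osher, "The split Bregman method for L1-regularized problems," *SIAM J. Imaging Sci.*, 2009.

[6] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

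[7] J. Eckstein and D. P. Bertsekas, "On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, 1992.

[8] J. Eckstein and W. Yao, "Approximate ADMM algorithms derived from Lagrangian splitting," *Comput. Optim. Appl.*, 2017.

[9] S. Dai, J. Pan and M. Yan, "Relative-error composite federated optimization with one server-side proximal step per round," arXiv:2611.04448, 2026.

[10] K. Bredies and H. Sun, "A proximal point analysis of the preconditioned alternating direction method of multipliers," *J. Optim. Theory Appl.*, 2017.

[11] Y. Liu, Y. Xu and W. Yin, "Acceleration of primal-dual methods by preconditioning and simple subproblem procedures," *J. Sci. Comput.*, 2021.

[12] N. Bastianello, C. Liu and K. H. Johansson, "Enhancing privacy in federated learning through local training," arXiv:2403.17572, 2024.

[13] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

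[14] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations," *Numer. Algorithms*, 2019.

[15] B. He, F. Ma and X. Yuan, "Convergence study on the symmetric version of ADMM with larger step sizes," *SIAM J. Imaging Sci.*, 2016.

[16] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.
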